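\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Fr}{\mathrm{F}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\sn}[1]{\left|#1\right|_{\cF}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\NMSE}{NMSE}
\DeclareMathOperator{\Reg}{Reg}
\DeclareMathOperator{\KL}{KL}

\begin{document}

\title{The price of oracle tuning in covariance matrix estimation under elliptical and general sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Shrinkage estimators of a covariance matrix are designed to imitate an oracle that tunes a few parameters with knowledge of the truth. We determine how much an oracle may tune before it can no longer be imitated. For any $M$ candidate matrices, the best candidate can be matched from $n$ observations up to an excess normalized mean squared error of order $K\sqrt{\log M}/n$. Here $K^2$ is the kurtosis of the inner product of two observations, and nothing else is assumed about the distribution, the spectrum or the dimension. The rate is minimax optimal jointly in $K$, $M$ and $n$. Thus four moments suffice to match $o(n^2)$ bits of oracle tuning, whereas the usual aggregation rate $(\log M)/n$ allows $o(n)$ bits. The general estimator comes from a minimax argument. For elliptical distributions we give an explicit estimator with the same rate. As applications, for every distribution of bounded kurtosis, we attain the oracle that chooses the shrinkage intensity and a separate weight for each observation. With $o(n)$ further observations we also attain the oracle that chooses, in addition, an arbitrary transformation of the eigenvalues.
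\end{abstract}

\section{Introduction}

\IEEEPARstart{W}{hen} the dimension $p$ is comparable to the sample size $n$, or larger, a covariance matrix estimator must be regularized, and its accuracy depends on how the regularization is tuned. Let $x_1,\ldots,x_n\in\R^p$ be independent and identically distributed (i.i.d.) with mean zero and covariance matrix $\Sigma\neq0$, and let $S=n^{-1}\sum_i x_ix_i^\top$ be the sample covariance matrix (SCM). The usual approach is to fix a family of estimators, to define the \emph{oracle} as the member closest to $\Sigma$, and to estimate the oracle from the data.

For the family $\beta S+\alpha I$ this was done by Ledoit and Wolf \cite{LW04} and, for Gaussian data, by Chen et al.\ \cite{CWEH}; see \cite{Lewis} for a recent extension. Ollila and Raninen \cite{OR} showed that under elliptical sampling the oracle pair $(\alpha,\beta)$ depends only on the scale, the sphericity and the elliptical kurtosis, and they estimated these three numbers. Larger families have also been studied. Regularized M-estimators give each observation its own weight \cite{OT,CM,OPP}, nonlinear shrinkage modifies each eigenvalue \cite{LW12}, and the two ideas are combined in \cite{HNW}. These families have been treated one at a time, and the optimality results are mostly asymptotic and tied to a sampling model.

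This raises two questions. How many parameters can the oracle tune and still be attainable? Does the answer depend on ellipticity? We show that the minimax price of matching the best of $M$ candidates, in normalized mean squared error (NMSE), is of order
\begin{equation}\label{eq:law}
\min\Big\{1,\ \frac{K\sqrt{\log M}}{n}\Big\},
\end{equation}
where $K$ is the kurtosis parameter defined in \eqref{eq:K}. The order is the same for elliptical distributions and for all distributions. Consequently, for bounded $K$, the best of any $e^{o(n^2)}$ estimators computed from $n$ observations can be matched with $o(n)$ further observations, and $o(n^2)$ cannot be replaced by $O(n^2)$. This leaves room for an oracle that tunes all observation weights and all eigenvalues at once.

The closest earlier results concern aggregation and cross-validation. The classical prices of aggregation are $(\log M)/n$ for $M$ candidates and $D/n$ for a $D$-dimensional linear family, multiplied by the noise variance \cite{Tsy,DRZ}. For covariance matrices, Boileau et al.\ \cite{Boileau} prove a bound of the first type for bounded data, with a dimension-dependent factor. Lam \cite{Lam} showed that the oracle eigenvalues can be estimated from a vanishing fraction of held-out data in a random matrix model; see also \cite{LCB}. That is an instance of the convex case, which is the easy case of our problem (Lemma~\ref{lem:convex}).

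For well-conditioned Gaussian data the normalized noise variance is of order $1/p$, so a threshold $\log M\asymp n^2$ is to be expected when $p\asymp n$. The main point of \eqref{eq:law} is that this threshold holds with four moments and an arbitrary spectrum. The usual union bound does not reach it, because under a variance assumption there are no sub-Gaussian confidence intervals at error probabilities below $e^{-Cn}$ \cite{DLLO}. Our proof instead represents good candidates as means of distributions that are close in relative entropy to one distribution learned from the data. It combines the information chain rule, as used in \cite{YB,XR}, with the PAC-Bayesian estimates of Catoni and Giulini \cite{Cat,CG}. To our knowledge, this combination and the rate \eqref{eq:law} are new.

Section~\ref{sec:general} proves \eqref{eq:law}. Section~\ref{sec:ell} gives an explicit estimator for elliptical distributions. Section~\ref{sec:weights} treats oracle weights and eigenvalues, and Section~\ref{sec:lik} treats likelihood losses. Section~\ref{sec:concl} concludes.

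\emph{Notation:} For matrices, $\ip{A}{B}=\tr(A^\top B)$, and $\|\cdot\|_\Fr$ and $\|\cdot\|$ are the Frobenius and spectral norms. On a Euclidean space, $\|\cdot\|$ is the Euclidean norm and $\|\cdot\|_\HS$ is the Hilbert--Schmidt norm of an operator. For a random vector $x$, we write $x'$ for an independent copy. Relative entropy is denoted by $\KL$. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences.

\section{The optimal price of tuning}\label{sec:general}

Let $x\sim P$ have finite fourth moments. Since $\E(x^\top x')^2=\tr(\Sigma^2)$, the second moment of the inner product is the quantity behind the sphericity in \cite{OR}. We use its fourth moment, through
\begin{equation}\label{eq:K}
K(P)=\frac{\{\E(x^\top x')^4\}^{1/2}}{\E(x^\top x')^2}\ \ge 1 .
\end{equation}
If $\E(\theta^\top x)^4\le K(\theta^\top\Sigma\theta)^2$ for every $\theta$, then $K(P)\le K$. Indeed,
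\[
\E(x^\top x')^4\le K\,\E(x^\top\Sigma x)^2\le K^2\{\tr(\Sigma^2)\}^2,
\]
where the second step is Minkowski's inequality in an eigenbasis of $\Sigma$.

We call $x$ \emph{elliptical} if $x=r\Sigma^{1/2}u$, where $u$ is uniform on the unit sphere, $r\ge0$ is independent of $u$, and $\E r^2=p$. The elliptical kurtosis $\kappa$ is defined by $\E r^4=(1+\kappa)p(p+2)$, so $1+\kappa\ge1/3$. In this case $\E(\theta^\top x)^4=3(1+\kappa)(\theta^\top\Sigma\theta)^2$, and hence
\begin{equation}\label{eq:Kell}
K(P)\le3(1+\kappa).
\end{equation}

Write $L(T)=\|T-\Sigma\|_\Fr^2/\|\Sigma\|_\Fr^2$ and $\NMSE(\hat\Sigma)=\E L(\hat\Sigma)$. The \emph{regret} with respect to a family $\cF$ of symmetric matrices is
\[
\Reg(\hat\Sigma,\cF)=\NMSE(\hat\Sigma)-\inf_{T\in\cF}L(T).
\]
The estimator need not take values in $\cF$. The estimator $0$ has regret at most $1$. We treat $\cF$ as fixed. If it is computed from an independent training sample, our bounds apply conditionally on that sample. The oracle then sees both $\Sigma$ and the training data, so it is at least as strong as an oracle that minimizes the expected loss.

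The main result is a statement about means. Let $H$ be a finite-dimensional Euclidean space. For $Y\sim P$ on $H$ with finite second moments, put $\mu=\E Y$ and $R_P=\E[Y\otimes Y]$. Then
\[
\|R_P\|_\HS^2=\E\ip{Y}{Y'}^2,\qquad \|\mu\|^2=\E\ip{Y}{Y'}\le\|R_P\|_\HS .
\]
For $Y=xx^\top$ we have $\mu=\Sigma$ and $\|R_P\|_\HS=K(P)\|\Sigma\|_\Fr^2$.

\begin{theorem}\label{th:main}
Let $T_1,\ldots,T_M\in H$ with $M\ge2$, and let $\rho>0$. There is an estimator $\hat\mu$, based on $n$ i.i.d.\ observations $Y_1,\ldots,Y_n$, such that for every $P$ with $\|R_P\|_\HS\le\rho$,
\[
\E\|\hat\mu-\mu\|^2\le\min_{j\le M}\|T_j-\mu\|^2+\frac{8\rho\sqrt{\log M}}{n}.
\]
\end{theorem}

\begin{proof}
Put $b=\log M$, $k=\lceil n/2\rceil$ and $m=n+1-k$, so that $km>n^2/4$. In Steps 1--4 we consider only laws on a fixed finite set $\mathcal Y\subset H$, and we prove the bound with the smaller remainder $4\rho\sqrt{b/(km)}$.

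\emph{Step 1: reduction to a prior.} The maps from $\mathcal Y^n$ to the ball of radius $\sqrt\rho$ form a compact convex set. Average the excess risk $\E\|\hat\mu-\mu\|^2-\min_j\|T_j-\mu\|^2$ over a finitely supported prior on the laws with $\|R_P\|_\HS\le\rho$. The result is convex and continuous in $\hat\mu$ and affine in the prior. By the minimax theorem \cite{Fan}, the minimum over $\hat\mu$ and the supremum over priors can be interchanged. It therefore suffices to find a good estimator for each such prior.

So let $P$ be random, let the $Y_i$ be i.i.d.\ from $P$ given $P$, and let $J=J(P)$ minimize $\|T_j-\mu\|$. All these variables take finitely many values.

\emph{Step 2: a reference distribution.} The chain rule for mutual information gives
\[
\sum_{t=0}^{k-1}I(J;Y_{t+1}\mid Y_1,\ldots,Y_t)=I(J;Y_1,\ldots,Y_k)\le b.
\]
Fix $t\le k-1$ whose term is at most $b/k$, and write $U=(Y_1,\ldots,Y_t)$. Let $Q$ be the conditional law of $Y_{t+1}$ given $U$. For each $j$ of positive conditional probability, let $Q_j$ be its conditional law given $U$ and $J=j$. Let $\mu_j$ be the mean of $Q_j$, and put $d_j=\KL(Q_j\|Q)$. These objects are functions of $U$ and the prior, and
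\begin{equation}\label{eq:info}
\E d_J=I(J;Y_{t+1}\mid U)\le b/k .
\end{equation}
The law $Q_j=\E[P\mid U,J=j]$ is a mixture of laws in the class. Hence $\|R_{Q_j}\|_\HS\le\rho$ and $\|\mu_j\|\le\sqrt\rho$. Moreover $\mu_J=\E[\mu\mid U,J]$, so
\begin{equation}\label{eq:better}
\E\|\mu_J-\mu\|^2\le\E\|T_J-\mu\|^2 .
\end{equation}
It remains to select among the $\mu_j$.

\emph{Step 3: estimating inner products.} Note that $t+m\le n$. For $\lambda>0$ and $y\in\mathcal Y$, define
\[
\hat f(y)=\frac1{m\lambda}\sum_{i=t+1}^{t+m}\psi\big(\lambda\ip{y}{Y_i}\big),\qquad \psi(s)=\log(1+s+s^2/2).
\]
Put $v(y)=\ip{y}{R_Py}$ and
\[
Z(y)=m\lambda\{\hat f(y)-\ip{y}{\mu}\}-m\lambda^2v(y)/2 .
\]
Conditional independence and $1+s\le e^s$ give $\E[e^{Z(y)}\mid P,U]\le1$. By Jensen's inequality,
\begin{equation}\label{eq:mgf}
\E\log\int e^{Z}\,dQ\le0 .
\end{equation}
Since $(1+s+s^2/2)(1-s+s^2/2)\ge1$, we have $\psi(s)\ge-\log(1-s+s^2/2)\ge s-s^2/2$. Therefore
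\begin{equation}\label{eq:bias}
\E[\hat f(y)\mid P,U]\ge\ip{y}{\mu}-\lambda v(y)/2 .
\end{equation}
Finally, the Cauchy--Schwarz inequality gives, for every $j$,
\begin{equation}\label{eq:var}
\int v\,dQ_j=\tr(R_PR_{Q_j})\le\rho^2 .
\end{equation}

\emph{Step 4: selection.} Let $\hat\jmath$ minimize the observable score
\[
s_j=\|\mu_j\|^2-2\int\hat f\,dQ_j+\frac{2d_j}{m\lambda},
\]
and set $\hat\mu=\mu_{\hat\jmath}$. Write $\ell_j=\|\mu_j\|^2-2\ip{\mu_j}{\mu}=\|\mu_j-\mu\|^2-\|\mu\|^2$. The entropy inequality $\int Z\,dQ_j\le d_j+\log\int e^Z dQ$ and \eqref{eq:var} give, for all $j$ simultaneously,
\[
\ell_j-s_j\le\lambda\rho^2+\frac2{m\lambda}\log\int e^Z\,dQ .
\]
By \eqref{eq:mgf}, it follows that $\E\ell_{\hat\jmath}\le\E s_{\hat\jmath}+\lambda\rho^2\le\E s_J+\lambda\rho^2$. The law $Q_J$ is a function of $(P,U)$, so \eqref{eq:info}, \eqref{eq:bias} and \eqref{eq:var} give
\[
\E s_J\le\E\ell_J+\lambda\rho^2+\frac{2b}{km\lambda}.
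\]
Choose $\lambda=\rho^{-1}\sqrt{b/(km)}$ and use \eqref{eq:better}. This yields
\[
\E\|\hat\mu-\mu\|^2\le\E\|T_J-\mu\|^2+4\rho\sqrt{b/(km)} .
\]

\emph{Step 5: general laws.} Every law in the class satisfies $\E\|Y\|^2=\tr R_P\le\rho\sqrt{\dim H}$. Replace $Y$ by $0$ if $\|Y\|>1/\varepsilon$, and otherwise round it to a finite $\varepsilon$-net of that ball. The mean changes by at most $\varepsilon(1+\E\|Y\|^2)$. Truncation does not increase $\E\ip{Y}{Y'}^2$, and rounding changes $Y\otimes Y$ by at most $\varepsilon(2\|Y\|+\varepsilon)$ in Hilbert--Schmidt norm. So, uniformly over the class as $\varepsilon\to0$, the mean changes by $o(1)$ and the rounded law satisfies the hypothesis with $\rho+o(1)$.

Apply the finite case to the rounded data. The estimator stays bounded as $\varepsilon\to0$, so its excess risk is at most $4\rho\sqrt{b/(km)}+o(1)$. Since $km>n^2/4$, a small enough $\varepsilon$ proves the claim.
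\end{proof}

Because of the slack in the last step, one estimator serves a whole neighborhood of $(T_1,\ldots,T_M,\rho)$. By a countable covering, it can be chosen measurably in these arguments. We may therefore let them depend on independent data. The next theorem uses this to remove the need to know the scale.

\begin{theorem}\label{th:cov}
Let $\cF$ consist of $M\ge2$ symmetric $p\times p$ matrices, and let $K\ge1$. There is an estimator $\hat\Sigma$ such that, for every $P$ with $K(P)\le K$,
\[
\Reg(\hat\Sigma,\cF)\le C\min\Big\{1,\frac{K\sqrt{\log M}}{n}\Big\}.
\]
\end{theorem}

\begin{proof}
If $n<4$ or $K\sqrt{\log M}\ge n$, take $\hat\Sigma=0$. Otherwise let $k=\lfloor n/2\rfloor$, $\vartheta=\|\Sigma\|_\Fr^2$ and
\[
\hat\vartheta=\frac1{k(k-1)}\sum_{i\ne j\le k}(x_i^\top x_j)^2 .
\]
This U-statistic has mean $\vartheta$. Since $\E(x^\top\Sigma x)^2=\ip{\Sigma}{R_P\Sigma}\le K\vartheta^2$, the relative error $\delta=|\hat\vartheta/\vartheta-1|$ satisfies
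\[
\E\delta^2\le\frac{4K}{k}+\frac{2K^2}{k(k-1)}\le\frac{CK}{n}.
\]
Apply Theorem~\ref{th:main} to $x_ix_i^\top$, $i>k$, with $\rho=2K\hat\vartheta$. Let $\hat\Sigma$ be the projection of the result onto the Frobenius ball of radius $(2\hat\vartheta)^{1/2}$, with $\hat\Sigma=0$ if $\hat\vartheta=0$.

On the event $G=\{\delta\le1/2\}$ we have $K\vartheta\le\rho\le3K\vartheta$. Also $\Sigma$ lies in the ball, so the projection does not increase the loss. Outside $G$,
\[
L(\hat\Sigma)\le4\hat\vartheta/\vartheta+2\le6+4\delta\le32\delta^2.
\]
Hence
\begin{equation}\label{eq:list}
\NMSE(\hat\Sigma)\le\E\Big[1_G\min_{T\in\cF}L(T)\Big]+\frac{CK\sqrt{\log M}}{n},
\end{equation}
which proves the theorem. The argument for \eqref{eq:list} remains valid if the $M$ matrices depend on $\hat\vartheta$.
\end{proof}

The rate cannot be improved, even for elliptical distributions whose covariance matrix is one of the candidates.

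\begin{theorem}\label{th:lower}
Let $n\ge1$, $M\ge2$ and $\kappa\ge0$, and put $p=2\lfloor\sqrt{\log_2M}\rfloor$. There is a family $\cF$ of at most $M$ positive definite $p\times p$ matrices with the following property. For every estimator $\hat\Sigma$, some elliptical law with kurtosis $\kappa$ and $\Sigma\in\cF$ satisfies
\[
\NMSE(\hat\Sigma)\ge c\min\Big\{1,\frac{(1+\kappa)\sqrt{\log M}}{n}\Big\}.
\]
\end{theorem}

\begin{proof}
We use Assouad's method. Put $q=p/2$ and $h=1+\kappa$. A uniformly random $W\in\{\pm1\}^{q\times q}$ has $\E\|W\|\le C\sqrt q$ \cite{Ver}. So, for an absolute constant $C_0$, at least three quarters of these matrices have $\|W\|\le C_0\sqrt q$. Call them good, and let $\cF$ consist of
\[
\Sigma_W=\begin{pmatrix}I&\delta W\\ \delta W^\top&I\end{pmatrix},\qquad W\text{ good},\qquad \delta^2=c_0\min\{h/n,1/q\}.
\]
For small $c_0$, the spectrum of $\Sigma_W$ lies in $[1/2,3/2]$ and $\|\Sigma_W\|_\Fr^2\le3q$. Under $P_W$, let $x$ be $\mathcal N(0,h\Sigma_W)$ with probability $1/h$ and $0$ otherwise. This law is elliptical, with covariance matrix $\Sigma_W$ and kurtosis $\kappa$.

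Suppose that two good matrices $W$ and $\tilde W$ differ in one entry. Then
\[
\KL(P_W^{\otimes n}\|P_{\tilde W}^{\otimes n})\le\frac{Cn}{h}\|\Sigma_W-\Sigma_{\tilde W}\|_\Fr^2\le Cc_0 .
\]
By Pinsker's inequality, the total variation distance is at most $1/2$ for small $c_0$. The corresponding entry of $\Sigma$ is $\delta$ under one law and $-\delta$ under the other, so its two mean squared errors sum to at least $\delta^2$.

For each of the $q^2$ entries there are at least $2^{q^2}/4$ disjoint pairs of this kind. Summing over entries and pairs shows that some good $W$ has $\E\|\hat\Sigma-\Sigma_W\|_\Fr^2\ge q^2\delta^2/4$. Its NMSE is at least $q\delta^2/12$.
\end{proof}

By \eqref{eq:Kell}, Theorems~\ref{th:cov} and~\ref{th:lower} show that \eqref{eq:law} is the minimax regret for every $K\ge3$, in the worst case over dimensions and families. We add two remarks.

First, ordinary validation does not attain this rate. Let $p=4n^2$, and let $x$ be a sign vector with four-wise independent unbiased coordinates and $O(p^2)$ support points \cite{ABI}. Then $\Sigma=I$ and $K(P)\le\sqrt3$. Take as candidates $I$ and the matrices $I+yy^\top/\sqrt p$, for $y$ in the support. If $y$ is observed, then
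\[
\ip{S-I}{yy^\top/\sqrt p}\ge p^{3/2}/n-\sqrt p\ge p=\|yy^\top/\sqrt p\|_\Fr^2 .
\]
So the candidate nearest to $S$ is never $I$, and its NMSE is $1$, although $M=O(n^4)$.

Second, the mean need not be known. The differences $(x_{2i-1}-x_{2i})/\sqrt2$ are centered and have covariance matrix $\Sigma$. Their fourth moment tensor is the average of the centered tensor of $x$ and that of $\mathcal N(0,\Sigma)$. The numerator of \eqref{eq:K} is the Euclidean norm of this tensor, so $K$ is replaced by at most $(K+3)/2$. Differences of elliptical observations are elliptical, with kurtosis $\kappa/2$.

\section{The optimal price of tuning: the elliptical case}\label{sec:ell}

Ellipticity does not change the minimax rate, but it allows an explicit estimator which needs no knowledge of $\kappa$. It also allows us to measure the size of an infinite family by its Gaussian width.

Let $\cF$ be a closed set of symmetric matrices with at least two elements. Define the seminorm
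\[
\sn{X}=\sup_{T_1\ne T_2\in\cF}\frac{\ip{X}{T_1-T_2}}{\|T_1-T_2\|_\Fr}.
\]
It satisfies $\sn{X}=\sn{X^\top}\le\|X\|_\Fr$. Let $\Gamma$ be a $p\times p$ matrix with i.i.d.\ standard normal entries, and let $\omega\ge1$ be any number with $\E\sn{\Gamma}^2\le\omega^2$. If $\cF$ has $M$ elements, we may take $\omega=C\sqrt{\log M}$.

Put $m=\lfloor n/2\rfloor$ and $s=\lceil\omega\rceil$. If $s>m$, set $\hat\Sigma^{\rm Ell}=0$. Otherwise, let $\Lambda$ be the $s$th largest of $\|x_{m+1}\|^2,\ldots,\|x_{2m}\|^2$, and form the trimmed SCM
\[
\tilde S=\frac1m\sum_{i=1}^mx_ix_i^\top1\{\|x_i\|^2\le\Lambda\}.
\]
For a probability measure $\pi$ on $\cF$ with finite second moment, write $T_\pi=\int T\,d\pi$. Let $\hat\pi$ minimize
\begin{equation}\label{eq:Q}
\Phi(\pi)=\|T_\pi-\tilde S\|_\Fr^2+\int\|T-\tilde S\|_\Fr^2\,d\pi(T),
\end{equation}
and set $\hat\Sigma^{\rm Ell}=T_{\hat\pi}$. A minimizer exists because a minimizing sequence has bounded second moments, and $T_{\hat\pi}$ is unique by strict convexity. For finite $\cF$, this is a quadratic program on a simplex.

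The criterion \eqref{eq:Q} is Q-aggregation, and the next lemma is its standard deterministic inequality \cite{DRZ}. The use of an independent order statistic for trimming follows \cite{LM}.

\begin{lemma}\label{lem:Q}
For every $T_0\in\cF$,
\[
\|T_{\hat\pi}-\Sigma\|_\Fr^2\le\|T_0-\Sigma\|_\Fr^2+2\sn{\tilde S-\Sigma}^2 .
\]
\end{lemma}

\begin{proof}
On the segment from $\hat\pi$ to the point mass at $T_0$, the function $\Phi$ is quadratic. Its leading coefficient is $\|T_0-T_{\hat\pi}\|_\Fr^2$ and its initial slope is nonnegative. Therefore
\[
2\|T_0-\tilde S\|_\Fr^2\ge\Phi(\hat\pi)+\|T_0-T_{\hat\pi}\|_\Fr^2=2\|T_{\hat\pi}-\tilde S\|_\Fr^2+\int\|T-T_0\|_\Fr^2\,d\hat\pi .
\]
It follows that
\[
\|T_{\hat\pi}-\Sigma\|_\Fr^2-\|T_0-\Sigma\|_\Fr^2\le\int\Big\{2\ip{\tilde S-\Sigma}{T-T_0}-\tfrac12\|T-T_0\|_\Fr^2\Big\}d\hat\pi .
\]
The integrand is at most $2\sn{\tilde S-\Sigma}^2$.
\end{proof}

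The square root in \eqref{eq:law} now comes from the following estimate, whose first term is linear in $\omega$.

\begin{lemma}\label{lem:chaos}
Let $g_1,\ldots,g_m$ be i.i.d.\ $\mathcal N(0,\Sigma)$ with $\|\Sigma\|_\Fr=1$. For every $a\in\R^m$,
\[
\E\sn{\sum_ia_i(g_ig_i^\top-\Sigma)}^2\le C\big(\omega\|a\|_2^2+\omega^2\|a\|_\infty^2\big).
\]
\end{lemma}

\begin{proof}
The vectors $h_i=(g_i+g_i')/\sqrt2$ and $h_i'=(g_i-g_i')/\sqrt2$ are independent $\mathcal N(0,\Sigma)$, and
\[
g_ig_i^\top-g_i'g_i'^\top=h_ih_i'^\top+h_i'h_i^\top .
\]
By Jensen's inequality, the expectation in the lemma is at most $4\E\sn{W}^2$, where $W=\sum_ia_ih_ih_i'^\top$.

Work in an eigenbasis of $\Sigma$, with eigenvalues $\lambda_1\ge\cdots\ge\lambda_p$. This does not change the law of $\Gamma$. Split $W=W_0+W_1+W_2$. Here $W_0$ keeps the entries $(j,k)$ with $\lambda_j\lambda_k>1/\omega$, $W_1$ keeps the remaining entries with $j\le k$, and $W_2$ keeps the rest. Since $\sum_j\lambda_j^2=1$,
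\[
\E\|W_0\|_\Fr^2=\|a\|_2^2\sum_{\lambda_j\lambda_k>1/\omega}\lambda_j\lambda_k\le\omega\|a\|_2^2\sum_{j,k}\lambda_j^2\lambda_k^2=\omega\|a\|_2^2 .
\]

Let $J_k=\{j\le k:\lambda_j\lambda_k\le1/\omega\}$, let $B_k=(a_ih_{ij})_{i\le m,\,j\in J_k}$, and put $\sigma_k=\sqrt{\lambda_k}\|B_k\|$ and $\sigma=\max_k\sigma_k$. Given the $h_i$, the columns of $W_1$ are independent centered Gaussian vectors. The $k$th column is supported on $J_k$ and has covariance matrix $\lambda_kB_k^\top B_k\preceq\sigma^2I$. Adding a suitable conditionally independent centered Gaussian matrix to $W_1$ thus produces a copy of $\sigma\Gamma$. Jensen's inequality gives
\[
\E\sn{W_1}^2\le\omega^2\,\E\sigma^2 .
\]

For a standard Gaussian matrix $Z$ and fixed matrices $D_1,D_2$, Chevet's inequality \cite{Ver} states that
\[
\E\|D_1ZD_2\|\le C(\|D_1\|_\Fr\|D_2\|+\|D_1\|\|D_2\|_\Fr).
\]
We have $\lambda_k\lambda_j\le1/\omega$ for $j\in J_k$, and $\lambda_k\sum_{j\le k}\lambda_j\le\sum_j\lambda_j^2=1$. Hence, for every $k$,
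\[
\E\sigma_k\le C(\omega^{-1/2}\|a\|_2+\|a\|_\infty).
\]
As a function of the underlying standard normal variables, $\sigma_k$ is Lipschitz with constant $\|a\|_\infty\sqrt{\lambda_1\lambda_k}$. Gaussian concentration then gives
\[
\sum_k\E(\sigma_k-\E\sigma_k)^4\le C\|a\|_\infty^4\lambda_1^2\sum_k\lambda_k^2\le C\|a\|_\infty^4 .
\]
Consequently $\E\sigma^2\le C(\|a\|_2^2/\omega+\|a\|_\infty^2)$, which gives the required bound for $W_1$. The same argument applies to $W_2^\top$, with the roles of $h_i$ and $h_i'$ exchanged.
\end{proof}

\begin{theorem}\label{th:ell}
For every elliptical distribution with finite kurtosis $\kappa$,
\[
\Reg(\hat\Sigma^{\rm Ell},\cF)\le\frac{C(1+\kappa)\,\omega}{n}.
\]
\end{theorem}

\begin{proof}
If $s>m$, then $\omega\ge n/3$ and the claim is trivial. Let $s\le m$, and rescale so that $\|\Sigma\|_\Fr=1$. By Lemma~\ref{lem:Q}, it suffices to bound $\E\sn{\tilde S-\Sigma}^2$.

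We first bound the bias. Let $\xi=\Pr(\|x\|^2>\Lambda\mid\Lambda)$ for a new observation $x$. Exchangeability gives $\E\xi\le s/(m+1)$. By the Cauchy--Schwarz inequality and \eqref{eq:Kell},
\[
\|\E[\tilde S\mid\Lambda]-\Sigma\|_\Fr^2=\E\big[(x^\top x')^21\{\|x\|^2>\Lambda,\ \|x'\|^2>\Lambda\}\mid\Lambda\big]\le3(1+\kappa)\xi .
\]
So the bias contributes at most $C(1+\kappa)\omega/n$.

For the fluctuation, write $x_ix_i^\top=\tau_iV_i$, where $\tau_i=r_i^2/p$ and $V_i=p\,\Sigma^{1/2}u_iu_i^\top\Sigma^{1/2}$. Put $\nu=\E\tau_i^2\le3(1+\kappa)$. Let $g_i=\chi_i\Sigma^{1/2}u_i$, where the $\chi_i^2$ are independent chi-squared variables with $p$ degrees of freedom. Then $g_i\sim\mathcal N(0,\Sigma)$ and $V_i=\E[g_ig_i^\top\mid u_i]$. In particular,
\[
\var(\tr V_i)\le2,\qquad\E(\tr V_i)^2\le3(\tr\Sigma)^2 .
\]
Since $s\Lambda^2\le\sum_{i=m+1}^{2m}\|x_i\|^4$, we obtain
\begin{equation}\label{eq:Lambda}
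\E\Lambda^2\le3\nu m(\tr\Sigma)^2/s .
\end{equation}
Symmetrization with independent signs $\epsilon_i$ gives
\[
\E\sn{\tilde S-\E[\tilde S\mid\Lambda]}^2\le4\,\E\sn{\frac1m\sum_{i\le m}\epsilon_i\tau_iV_i1\{\tau_i\tr V_i\le\Lambda\}}^2 .
\]

Consider first the terms with $\tr V_i<\tr\Sigma/2$. As $\|V_i\|_\Fr=\tr V_i$, Chebyshev's inequality bounds the expected squared Frobenius norm of their contribution by
\[
\frac{\nu}{m}\Big(\frac{\tr\Sigma}{2}\Big)^2\Pr\Big(\tr V_1<\frac{\tr\Sigma}2\Big)\le\frac{2\nu}{m}.
\]
In each remaining term, the coefficient of $\epsilon_iV_i$ lies between $0$ and
\[
a_i=m^{-1}\min\{\tau_i,\,2\Lambda/\tr\Sigma\}.
\]
By the contraction principle for random signs \cite{LT}, replacing all coefficients by $a_i$ can only increase the expected squared seminorm. The $a_i$ are independent of the directions $u_1,\ldots,u_m$. Jensen's inequality therefore lets us replace $V_i$ by $g_ig_i^\top$.

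Now write $g_ig_i^\top=(g_ig_i^\top-\Sigma)+\Sigma$ and apply Lemma~\ref{lem:chaos} conditionally on $(\epsilon_ia_i)_i$. The remaining terms contribute at most
\[
C\,\E\big[(\omega+1)\|a\|_2^2+\omega^2\|a\|_\infty^2\big].
\]
Here $\E\|a\|_2^2\le\nu/m$, and \eqref{eq:Lambda} gives $\E\|a\|_\infty^2\le12\nu/(ms)$. Since $s\ge\omega\ge1$, the total is at most $C\nu\omega/m$.
\end{proof}

\section{Estimation of oracle weights and eigenvalues}\label{sec:weights}

We return to general distributions and consider two oracles that tune more parameters than there are observations.

\subsection{Observation weights and shrinkage intensity}

Define
\begin{equation}\label{eq:Ow}
O_n=\E\min_{\alpha,w_1,\ldots,w_n\ge0}L\Big(\alpha I+\sum_{i=1}^nw_ix_ix_i^\top\Big).
\end{equation}
The known-mean versions of the estimators in \cite{LW04,CWEH,OR} have this form. So do linearly shrunk spatial sign covariance matrices and the regularized M-estimators of \cite{OT,CM,OPP}. Thus $O_n$ is a lower bound on the NMSE of all of them, whatever weight function and tuning rule they use. The family is convex, and convex families can be handled by projection.

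\begin{lemma}\label{lem:convex}
Let $\cF$ be a nonempty closed convex set of dimension at most $D$, and let $\hat\Sigma$ be the Frobenius projection of $S$ onto $\cF$. Then $\Reg(\hat\Sigma,\cF)\le K(P)\sqrt D/n$.
\end{lemma}

\begin{proof}
Let $\Pi$ be the orthogonal projection onto the span of $\cF-\cF$. For $T\in\cF$, convexity gives $\|T-S\|_\Fr^2\ge\|\hat\Sigma-S\|_\Fr^2+\|\hat\Sigma-T\|_\Fr^2$. Hence
\[
\|\hat\Sigma-\Sigma\|_\Fr^2-\|T-\Sigma\|_\Fr^2\le2\ip{S-\Sigma}{\hat\Sigma-T}-\|\hat\Sigma-T\|_\Fr^2\le\|\Pi(S-\Sigma)\|_\Fr^2 .
\]
The last term has mean at most $\tr(\Pi R_P)/n\le\sqrt D\,\|R_P\|_\HS/n$.
\end{proof}

The lemma also removes the need to know $K$ in Theorem~\ref{th:cov}. On one half of the data, compute its estimators for $K=1,2,4,\ldots,2^{\lceil\log_2n\rceil}$. Then project the SCM of the other half onto the convex hull of these estimators and $0$. The regret is at most $CK(P)\sqrt{\log(Mn)}/n$ for every $P$.

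Now let $m=\lceil n^{3/4}\rceil$ and $k=n-m$. Solve the nonnegative least squares problem
\[
\min_{\alpha,w_1,\ldots,w_k\ge0}\Big\|\alpha I+\sum_{i\le k}w_ix_ix_i^\top-\frac1m\sum_{i>k}x_ix_i^\top\Big\|_\Fr^2,
\]
and put $\hat\Sigma^{\rm W}=\hat\alpha I+\sum_{i\le k}\hat w_ix_ix_i^\top$. The next result compares this estimator with the oracle that uses all $n$ observations.

\begin{theorem}\label{th:weights}
For all $n$ and $p$ and every centered distribution with finite fourth moments,
\[
\NMSE(\hat\Sigma^{\rm W})\le O_n+\{K(P)+2\}\,n^{-1/4}.
\]
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:convex} conditionally on the first $k$ observations, with $D=k+1\le n$. This gives
\[
\NMSE(\hat\Sigma^{\rm W})\le O_k+K(P)\sqrt n/m .
\]
Since $n^{3/4}\le m\le2n^{3/4}$, it suffices to prove that $O_k\le O_n+m/n$.

Let $T_*=\alpha I+\sum_{i\le n}w_ix_ix_i^\top$ attain the minimum in \eqref{eq:Ow}. It is the projection of $\Sigma$ onto a closed convex cone, so $\ip{T_*}{\Sigma-T_*}=0$ and $\|T_*\|_\Fr\le\|\Sigma\|_\Fr$. Choose a uniformly random $k$-element subset $A$ of $\{1,\ldots,n\}$, put $\theta=k/n$, and let
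\[
T_A=\theta\alpha I+\sum_{i\in A}w_ix_ix_i^\top .
\]
Given the data, $T_A$ has mean $\theta T_*$. The indicators of $i\in A$ have variance $\theta(1-\theta)$ and nonpositive covariances. All inner products among $I$ and the $x_ix_i^\top$ are nonnegative. Therefore
\[
\E_A\|T_A-\theta T_*\|_\Fr^2\le\theta(1-\theta)\sum_iw_i^2\|x_i\|^4\le\theta(1-\theta)\|T_*\|_\Fr^2 .
\]
Also $\|\theta T_*-\Sigma\|_\Fr^2=\|T_*-\Sigma\|_\Fr^2+(1-\theta)^2\|T_*\|_\Fr^2$. Adding the two relations gives $\E_AL(T_A)\le L(T_*)+1-\theta$. The observations indexed by $A$ form an i.i.d.\ sample of size $k$, so $O_k\le\E L(T_A)\le O_n+m/n$.
\end{proof}

\subsection{Observation weights and eigenvalues}

We next let the oracle apply any function to the eigenvalues of the weighted matrix $S_w=\sum_{i\le n}w_ix_ix_i^\top$. Define
\[
O_n^*=\E\inf_{w\in\R^n,\ f:\R\to\R}L\big(f(S_w)\big)\ \le\ O_n .
\]
This covers nonlinear shrinkage \cite{LW12} of the SCM, of Tyler's estimator, or of any other reweighted SCM. The eigenvectors now move with $w$, so the family is in general not convex. We control its size by an algebraic argument.

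\begin{lemma}\label{lem:pack}
Let $T$ be a polynomial map of degree at most $d$ from $\R^D$ to a Euclidean space, where $d,D\ge1$, and let $0<\varepsilon\le1$. If $N$ unit vectors of the form $T(\theta)/\|T(\theta)\|$ are $\varepsilon$-separated, then $\log N\le CD\log(2d/\varepsilon)$.
\end{lemma}

\begin{proof}
A uniformly random hyperplane through $0$ separates two of the vectors with probability at least $\varepsilon/\pi$. Put $\ell=\max\{D,\lceil2\pi\varepsilon^{-1}\log N\rceil\}$. By a union bound, there are $\ell$ linear functionals that give the $N$ vectors distinct sign patterns in $\{\pm1\}^\ell$.

Warren's theorem \cite{Warren} states that $\ell\ge D$ polynomials of degree at most $d$ in $D$ variables have at most $(4ed\ell/D)^D$ such patterns. With $z=D^{-1}\log N$, this gives $e^z\le4ed(1+2\pi z/\varepsilon)$, and the claim follows.
\end{proof}

\begin{theorem}\label{th:poly}
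Let $T$ be a polynomial map of degree at most $d$ from $\R^D$ to the symmetric matrices, and let $\cF=\{tT(\theta):t\in\R,\ \theta\in\R^D\}$. For each $K\ge1$ there is an estimator such that, whenever $K(P)\le K$,
\[
\Reg(\hat\Sigma,\cF)\le\frac{CK\sqrt{D\log(2dn)}}{n}.
\]
For elliptical distributions, $\hat\Sigma^{\rm Ell}$ applied to the closure of $\cF$ has regret at most $C(1+\kappa)\sqrt{D\log(2d)}/n$.
\end{theorem}

\begin{proof}
We may assume $\cF\ne\{0\}$. Let $\mathcal A$ be a maximal $(1/n)$-separated set of directions $T(\theta)/\|T(\theta)\|_\Fr$. Apply \eqref{eq:list} to the list
\[
\big\{(l/n)\,\hat\vartheta^{1/2}A:\ A\in\mathcal A,\ l\in\mathbb Z,\ |l|\le3n\big\}.
\]
By Lemma~\ref{lem:pack}, its size $M$ satisfies $\log M\le CD\log(2dn)$. Since $0\in\cF$, only matrices $T_0\in\cF$ with $L(T_0)\le1$ matter. On the event $G$, such a matrix has $\|T_0\|_\Fr\le2\vartheta^{1/2}\le3\hat\vartheta^{1/2}$. It is then within $4\vartheta^{1/2}/n$ of a member of the list, whose loss is at most $L(T_0)+24/n$. This proves the first claim.

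Differences of members of $\cF$ form the image of a polynomial map of degree at most $d+1$ in $2D+2$ variables. Lemma~\ref{lem:pack} and Dudley's entropy bound \cite{Ver} give
\[
\E\sn{\Gamma}\le C\int_0^1\sqrt{D\log(2d/\varepsilon)}\,d\varepsilon\le C\sqrt{D\log(2d)}.
\]
The seminorm is $1$-Lipschitz, so $\var\sn{\Gamma}\le1$, and it is unchanged when $\cF$ is replaced by its closure. Theorem~\ref{th:ell}, with $\omega=C\sqrt{D\log(2d)}$, gives the second claim.
\end{proof}

\begin{corollary}\label{cor:eig}
For $1\le m\le n$ and $K\ge1$, there is an estimator based on $n+m$ observations such that, whenever $K(P)\le K$,
\[
\NMSE(\hat\Sigma)\le O_n^*+\frac{CK\sqrt{n\log(2n)}}{m}.
\]
\end{corollary}

\begin{proof}
The matrix $S_w$ has at most $n+1$ distinct eigenvalues. By interpolation, $f(S_w)=\sum_{l=0}^nc_lS_w^l$ for some $c\in\R^{n+1}$. Given the first $n$ observations, this is a polynomial map of $(w,c)$ with $D=2n+1$ and $d=n+1$. Apply Theorem~\ref{th:poly} to the other $m$ observations.
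\end{proof}

For bounded $K$, the joint oracle choice of all weights and all eigenvalues is therefore matched as soon as $m\gg\sqrt{n\log n}$. No relation between $p$ and $n$ is required.

\section{Tuning under likelihood loss}\label{sec:lik}

Discriminant analysis, one of the applications in \cite{OR}, uses the estimate through a Gaussian log-likelihood. That loss is affine in $\Sigma$, so tuning it amounts to estimating many linear functionals at once. Theorem~\ref{th:main} implies that $e^{o(n^2)}$ of them can be estimated together.

\begin{theorem}\label{th:lin}
Let $A_1,\ldots,A_M$ be unit vectors in $H$, and let $\rho>0$. There is an estimator $\bar\mu$ such that, whenever $\|R_P\|_\HS\le\rho$,
\[
\E\max_{j\le M}|\ip{\bar\mu-\mu}{A_j}|\le10\sqrt\rho\,\Big(\frac{\log(2M)}{n^2}\Big)^{1/8}.
\]
\end{theorem}

\begin{proof}
Put $b=\log(2M)$ and $\delta=\sqrt\rho\,(b/n^2)^{1/8}$. If $b\ge n^2$, take $\bar\mu=0$. Otherwise form $N=\lfloor(n/\sqrt b)^{1/2}\rfloor$ disjoint blocks of size $m=\lfloor n/N\rfloor\ge n/(2N)$. We use a boosting-type iteration. Set $\hat\mu_0=0$. Let $\hat\mu_l$ be the estimator of Theorem~\ref{th:main}, computed on block $l$ for the $2M$ candidates $\hat\mu_{l-1}\pm\delta A_j$.

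Write $\Delta_l=\max_j|\ip{\hat\mu_l-\mu}{A_j}|$. The best candidate at stage $l$ has squared error $\|\hat\mu_{l-1}-\mu\|^2-2\delta\Delta_{l-1}+\delta^2$. Thus
\[
\E\|\hat\mu_l-\mu\|^2\le\E\|\hat\mu_{l-1}-\mu\|^2-2\delta\,\E\Delta_{l-1}+\delta^2+8\rho\sqrt b/m .
\]
Sum over $l$ and use $\|\mu\|^2\le\rho$ to get
\[
\frac{2\delta}{N}\sum_{l=0}^{N-1}\E\Delta_l\le\frac\rho N+\delta^2+\frac{8\rho\sqrt b}{m}\le19\delta^2 .
\]
By convexity, $\bar\mu=N^{-1}\sum_{l<N}\hat\mu_l$ has the stated property.
\end{proof}

Let $\Omega_1,\ldots,\Omega_M$ be positive definite candidate precision matrices, with loss
\[
\ell(\Omega)=p^{-1}\{\tr(\Omega\Sigma)-\log\det\Omega\}.
\]
Suppose that $\|\Omega_j\|\le B$, $\|\Sigma\|\le B$ and $K(P)\le K$. Apply Theorem~\ref{th:lin} with $A_j=\Omega_j/\|\Omega_j\|_\Fr$ and $\rho=KB^2p$. Select $\hat\jmath$ by minimizing $\ell$ with $\bar\mu$ in place of $\Sigma$. The excess loss is at most $2p^{-1}\max_j|\ip{\bar\mu-\Sigma}{\Omega_j}|$, and $\|\Omega_j\|_\Fr\le B\sqrt p$. Hence
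\[
\E\,\ell(\Omega_{\hat\jmath})\le\min_j\ell(\Omega_j)+20B^2\sqrt K\,\Big(\frac{\log(2M)}{n^2}\Big)^{1/8}.
\]

\section{Conclusion}\label{sec:concl}

The minimax price of matching an oracle that chooses among $M$ covariance matrices is of order $\min\{1,K\sqrt{\log M}/n\}$. It depends on the distribution only through the fourth moment of the inner product of two observations. The two-parameter oracle of \cite{OR} can therefore be enlarged to one that tunes every observation weight and every eigenvalue, without assuming ellipticity or a random matrix model.

Some questions remain. For nonconvex families and non-elliptical data our estimator is obtained by a minimax argument, and we give no efficient algorithm for it. Apart from Theorem~\ref{th:weights}, the candidates must be independent of the observations used to tune them. We also do not claim that the exponents $1/4$ in Theorem~\ref{th:weights} and $1/8$ in Theorem~\ref{th:lin} are optimal.

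\end{document}
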